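# Thermodynamics of computing with a finite library of gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gate incurs a mismatch cost when it is run on a distribution other than the one it was built for. We ask how much of this cost can be removed by wiring, when the gates come from a fixed finite library but the circuit may be tailored to the input distribution. For serial-reinitialized circuits of out-degree 1, reducing $n$ independent bits of bias $\theta$ to one bit produces entropy $\Omega(n)$, for every library and all but finitely many $\theta$. Gates with several outputs behave differently. For libraries of ideal reversible gates and ideal gates that roll and erase dice, including a fair coin, we find the infimum of the heat for every deterministic computation. It is the Landauer bound if some face probability is not a power of two, and is given by a polygonal version of that bound otherwise. Convergence is necessarily slow. For every finite library and almost every $\theta$, erasing one bit with $N$ gates produces entropy at least $N^{-2(r-1)-o(1)}$, where $r\ge1$ is the rank of a group determined by the gates' priors. This exponent is attained along a sequence of sizes for a library with $r=2$, and is optimal up to a factor $2+o(1)$ as $r$ grows.

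## I. Introduction

Circuit theory rests on the fact that a few kinds of gate suffice for every computation. This remains true, at little expense, when the task has a continuous parameter. Fair coins and $O(\log(1/\epsilon))$ Boolean gates simulate a coin of any bias to accuracy $\epsilon$. By the Solovay–Kitaev theorem, a universal inverse-closed set of quantum gates approximates any fixed unitary with $\mathrm{polylog}(1/\epsilon)$ gates [4].

In the thermodynamics of computation, even a deterministic task has continuous parameters, namely its input probabilities. A physical gate has a *prior*, an input distribution on which it dissipates least. On other distributions it generally pays an additional *mismatch cost* [2].

Wolpert and Kolchinsky [1] identified this as one of two basic costs of computing with circuits, since gates are made before the circuit is known. They noted that it can be removed by building each gate for the distribution it will receive. Condon et al. [3] have since studied circuits of such individually tuned gates in depth.

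That remedy needs a continuum of gate types. Here we suppose that only finitely many types are available. The designer knows the input distribution and may use any number of gates, including stochastic ones, to reshape it into distributions that the gates handle well. We ask whether the Landauer bound can then be approached, and with how many gates. Both answers depend on arithmetic properties of the priors.

### A. Contributions

**1)** For the circuits in the main text of [1], in which each gate has one output that is read at most once, wiring cannot remove mismatch cost. With any finite library, and independent input bits of any common bias outside a finite set, computing one output bit has a mismatch cost at least linear in the number of inputs (Theorem 1).

**2)** We solve the problem exactly for deterministic computations over "dice libraries" of ideal multi-output gates. With fair coins alone there is a gap above the Landauer bound, whose supremum over all tasks is $0.086\ldots$ bits. Adding any die with a face probability that is not a power of two closes the gap (Theorem 2).

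**3)** There is no Solovay–Kitaev theorem for entropy production. With any finite library, and for almost every bias, erasing one bit with entropy production $\epsilon$ requires $\epsilon^{-\Omega(1)}$ gates (Theorem 3).

**4)** For fair dice we determine the worst-case tradeoff between size and entropy production for bit erasure, up to logarithmic factors in the size, in terms of the gaps between integer combinations of logarithms (Theorem 4). Consequently the exponent of Theorem 3 is sharp at rank 2 and has the right order of growth in the rank (Corollary 5).

### B. Roadmap

Section II fixes the model, and Section III associates a multiplicative group with each library. Sections IV–VI present the results. Earlier work is discussed in Section VII and open questions in Section VIII. The longer proofs are in the appendices.

## II. Background

### A. General notation

We write $S$ for Shannon entropy and $D$ for Kullback–Leibler divergence, both in nats. If $\pi(y|x)$ is a conditional distribution, $\pi\nu$ is the output distribution for input distribution $\nu$. A **$\theta$-bit** equals 1 with probability $\theta\in(0,1)$. The **rank** of a group of positive reals is the largest number of multiplicatively independent elements in it.

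### B. Gates and their priors

A **gate type** $\gamma$ has finitely many input and output wires. Each wire has a finite alphabet containing a blank (initialized) state $0$. The gate reads its joint input $x\in\mathcal X_\gamma$, writes a sample $y\in\mathcal Y_\gamma$ of $\pi_\gamma(y|x)$ on its outputs, and returns its inputs to the blank state. It is coupled to nothing else in the circuit, so it is a solitary process in the sense of [1].

The **entropy flow** (EF) of the gate, $\mathcal Q_\gamma(\nu)$, is a finite linear function of its input distribution $\nu$ that obeys the second law. For a single heat bath, it is the expected heat in units of $kT$. By Theorem 1 and Appendix A of [1], there is a **prior** $q_\gamma$ of full support such that

$$
\mathcal Q_\gamma(\nu)\ \ge\ S(\nu)-S(\pi_\gamma\nu)+m_\gamma(\nu),\qquad
m_\gamma(\nu):=D(\nu\Vert q_\gamma)-D(\pi_\gamma\nu\Vert\pi_\gamma q_\gamma). \tag{1}
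$$

Here $m_\gamma\ge0$ is the **mismatch cost**. The slack in (1) is the residual entropy production, and we call a gate **ideal** if it is identically zero. As in [1], ideal gates are understood as quasi-static limits. Our constructions use ideal gates, but our lower bounds do not need them.

### C. Circuit theory

A **library** is a finite set of gate types. We always include sources of blank wires, which are cost-free gates with no inputs. A **circuit** over the library is an acyclic network of its gates in which each wire is read at most once. Copying therefore requires an explicit gate. The unread wires are the outputs. The wires themselves have no cost.

If every gate has one output, the circuit is a forest. These are the **serial-reinitialized (SR) circuits** of out-degree 1 of [1]. General circuits may also contain gates with several outputs, such as Toffoli gates.

The EF $\mathcal Q$ of a circuit is the sum of the EFs of its gates. If its input $X$ has distribution $p$ and its joint output $Y$ has distribution $p'$, its **entropy production** (EP) is

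$$
\sigma=\mathcal Q-[S(p)-S(p')].
$$

The Landauer bound is the statement $\sigma\ge0$. For SR circuits, $\sigma$ is at least the sum $\mathcal M$ of the mismatch costs of the gates [1, Sec. VI].

Let $f$ be a function from a set $\mathcal X\subseteq\{0,1\}^n$ to bit strings of a fixed length. A circuit **computes** $f$ if, on each $x\in\mathcal X$, its output is $f(x)$ followed by blanks with probability 1. In this context $p$ always has support $\mathcal X$. We write

$$
\hat p(x):=p(x)\big/p\big(f^{-1}(f(x))\big),
$$

so that the Landauer cost of $f$ is $S(p)-S(p')=-\sum_xp(x)\ln\hat p(x)$. **Erasure** is the case in which all outputs are blank.

## III. The weight group of a library

For a transition with $\pi_\gamma(y|x)>0$, define its **weight** as

$$
w_\gamma(x,y):=\frac{[\pi_\gamma q_\gamma](y)}{q_\gamma(x)} .
$$

All transitions of a logically reversible gate have weight 1. The **weight group** $G$ is the multiplicative group generated by all weights in the library, and $r$ denotes its rank.

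The right side of (1) equals $\mathbb E\ln w_\gamma$. So if $W\in G$ is the product of the weights of all transitions in one run of a circuit, then

$$
\mathcal Q\ge\mathbb E\ln W, \tag{2}
$$

with equality for ideal gates. The next lemma is a form of the integral fluctuation theorem [5,6].

**Lemma 1.** *For every circuit and every output value $y$,*

$$
\sum_x\mathbb E\big[W^{-1}\mathbf 1\{Y=y\}\,\big|\,X=x\big]\le1. \tag{3}
$$

*Moreover, with $Z:=W\,p(X)/p'(Y)$,*

$$
\sigma\ge\tfrac13\,\mathbb E\min\{1,(\ln Z)^2\}. \tag{4}
$$

*Proof.* The ratio $\pi_\gamma(y|x)/w_\gamma(x,y)$ is the posterior probability of $x$ given $y$ under $q_\gamma$. The left side of (3) is a product of such posteriors, summed over the values of the non-output wires. Sum over the inputs of the first gate, then over those of the second, and so on. Each sum is at most 1, which gives (3).

It follows that $\mathbb E Z^{-1}\le1$. By (2), $\sigma\ge\mathbb E\ln Z\ge\mathbb E[\ln Z+Z^{-1}-1]$. Finally, $t+e^{-t}-1\ge\frac13\min\{1,t^2\}$ for all real $t$. ∎

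A circuit with small EP must therefore match the probability ratio $p'(Y)/p(X)$ by an element of $G$ on almost every run.

## IV. Mismatch cost of SR circuits

On independent inputs, an SR circuit of out-degree 1 has no Landauer loss, which is the other basic cost identified in [1]. With individually tuned ideal gates, its EP is zero. A finite library changes this.

Call $\theta$ **exceptional** if $\theta$ and $1-\theta$ each have a positive integer power in $G$.

**Theorem 1.** *Fix a library of single-output gates, deterministic or stochastic. Only finitely many $\theta$ are exceptional. There is a constant $T$, and for each non-exceptional $\theta$ a constant $c>0$, with the following property. Every SR circuit of out-degree 1 over the library, with $n$ independent $\theta$-bits as inputs and at most $b$ non-constant output wires, has*

$$
\sigma\ge\mathcal M\ge c\,(n-Tb).
$$

The proof is in Appendix A. The bound covers erasure, parity and every other function with one output bit, and it does not depend on the number of gates.

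One might hope to imitate a quasi-static protocol with many gates, each only slightly mismatched. The proof rules this out. Steps with zero mismatch keep all probabilities in a finitely generated group, and such a group contains only finitely many probability vectors of bounded length. The distribution on a wire therefore cannot drift.

## V. Thermodynamic costs with dice libraries

Multi-output gates can spread information over arbitrarily many wires, so they escape this obstruction.

A **die** is a distribution $\rho$ of full support on $\{0,\dots,d-1\}$, with outcomes stored in binary. It defines two gates, each of which reads a control bit and passes it on unchanged.

- The **randomizer** outputs a sample $u$ of $\rho$ if the control is 1, and blanks otherwise.
- The **eraser** reads a register $u$. It blanks the register if the control is 1 and $u<d$, and otherwise leaves it unchanged. Its prior, conditioned on the states that it merges, is $\rho$.

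An active randomizer has weight $\rho(u)$ and an active eraser has weight $1/\rho(u)$. All other transitions have weight 1.

A **dice library** consists of ideal NOT, CNOT and Toffoli gates, together with the ideal randomizers and erasers of finitely many dice, one of which is a fair coin.

Let $\lambda$ be the **polygonal logarithm**. It equals $\ln t$ when $t$ is an integer power of 2, and it is affine between consecutive powers.

**Theorem 2.** *Fix a dice library, a function $f$ and an input distribution $p$. Let $\mathcal Q^*$ be the infimum of the EF over all circuits that compute $f$.*

*(a) If some face probability is not an integer power of 2, then $\mathcal Q^*$ equals the Landauer cost.*

*(b) Otherwise,*

$$
\mathcal Q^*=\min_h\Big[-\sum_xp(x)\,\lambda(h(x))\Big], \tag{5}
$$

*where $h$ ranges over positive functions that sum to 1 on each nonempty preimage $f^{-1}(y)$. This equals the Landauer cost exactly when every $\hat p(x)$ is an integer power of 2. The supremum of the excess over all $f$ and $p$ is*

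$$
\kappa=\ln2-1-\ln\ln2=(0.086\ldots)\ln 2 .
$$

The proof is in Appendix B. Replacing $\lambda$ by $\ln$ in (5) gives the Landauer cost. The right side of (5) is also a lower bound for every other library whose weights are integer powers of 2.

**Example 1.** Consider erasing a $\theta$-bit, $\theta\le1/2$, when the only die is the fair coin. We may take $h(1)\le1/2$. The objective in (5) is then piecewise linear with corners at $h(1)=2^{-j}$, so

$$
\mathcal Q^*=\ln2\cdot\min_{j\ge1}\big[\,j\theta+2^{1-j}(1-\theta)\big].
$$

The minimum is at $j=1$ when $\theta\ge1/3$. By symmetry, for every bias between $1/3$ and $2/3$, no circuit of any size improves on the heat $kT\ln2$ of a single eraser.

For smaller biases, adding noise helps. If the bit is 0, toss a coin, and if the coin shows heads, toss another. There are now four possible records. Encode them reversibly in two bits and erase both. At $\theta=1/4$ the expected number of tosses is $9/8$, so the EF is $\frac78\ln2$, which is optimal.

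## VI. Circuit size and entropy production

### A. A lower bound for every library

Let $\epsilon_N(\theta)$ be the infimum of those $\epsilon$ for which some circuit of at most $N$ gates, run on a $\theta$-bit, has EP at most $\epsilon$ and has all outputs blank with probability at least $1-\epsilon$. Approximate erasure is thus allowed.

**Theorem 3.** *Fix any library whose weight group has rank $r\ge1$. For Lebesgue-almost every $\theta$ and all sufficiently large $N$,*

$$
\epsilon_N(\theta)\ge N^{-2(r-1)}(\ln N)^{-3}.
$$

*If the weights are algebraic, then for each algebraic $\theta\notin G$ there is a $C$ such that $\epsilon_N(\theta)\ge N^{-C}$ for all $N\ge2$. Both bounds hold even if logically reversible gates are not counted in $N$.*

The results of this section are proved in Appendix C. For $r\le1$ the group $G$ is discrete, and the same proof bounds $\epsilon_N(\theta)$ away from zero for every $\theta\notin G$.

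### B. Matching constructions

Consider a dice library of fair dice with $d_1=2,d_2,\dots,d_k$ faces. Let $\delta_N$ be the largest gap between consecutive points of

$$
A_N:=\Big\{\sum_ia_i\ln d_i\ :\ a_i\in\mathbb Z,\ \ |a_i|\le N\text{ for }i\ge2\Big\}.
$$

This is a discrete subset of the real line with period $\ln2$.

**Theorem 4.** *Fix a dice library of fair dice, and let $N\ge2$.*

*(a) For every $f$ and $p$, some circuit of $O(N\log^3N)$ gates computes $f$ with $\sigma\le\delta_N^2/4$. The implied constant depends only on the library, on $f$, and on a lower bound for $\min_xp(x)$.*

*(b) There is a $\theta\in[1/4,1/2]$ for which every circuit of at most $N$ gates that erases a $\theta$-bit has $\sigma\ge\delta_N^2/48$.*

**Corollary 5.** *(a) For the dice library of a fair coin and a fair three-sided die, which has rank 2, almost every $\theta$ satisfies*

$$
\limsup_{N\to\infty}\frac{\ln(1/\epsilon_N(\theta))}{\ln N}=2 .
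$$

*(b) For every $r\ge3$ and $\eta>0$, there is a dice library of rank at most $r$ with the following property. For every fixed $f$ and $p$ and all large $N$, some circuit of at most $N$ gates computes $f$ with $\sigma=O(N^{-(r-2)+\eta})$.*

Thus every polynomial rate of convergence to the Landauer bound is achieved by some finite library. For almost every bias, a given finite library cannot achieve a superpolynomial rate.

## VII. Related work

Mismatch cost was introduced in [2] and extended to general maps and to circuits in [1]. Riechers and Gu [9] showed that a fixed reset protocol misses the Landauer bound for almost every initial state. Yadav, Yousef and Wolpert [10] bounded the mismatch cost of running a given Boolean circuit. Yousef, Ansbacher and Wolpert [11] found the prior that minimizes the worst-case mismatch cost of a given map. In these works the process or circuit is not adapted to the actual input distribution. Our lower bounds hold even though the designer picks among infinitely many circuits after learning that distribution.

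Condon et al. [3] treat the complementary problem of tuning deterministic gates to the distributions they receive. They prove that finding the optimal tuning of a given circuit is PP-complete, and they construct sorting circuits with zero EP. Reeb and Wolf [12] obtain corrections to the Landauer bound from the finite size of the reservoir, whereas our reservoirs are unlimited. We know of no earlier determination of the optimal EF, or of the rate of convergence, over a fixed finite library.

Several of our ingredients are old.

- Compressing reversibly before erasing is a standard idea [13].
- The constant $\kappa$ comes from Gallager's bound on the redundancy of Huffman codes [14]. Applied after padding the input with fair bits, his bound also shows that the excess in Theorem 2(b) is at most $\kappa$.
- Taking credit for random choices is the idea behind bits-back coding [15].
- The auxiliary distribution in Theorem 2(a) is in the spirit of embezzling states [16], although ours is created and erased within each run and is fully paid for.
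- Groups generated by ratios of probabilities also obstruct finitary codings of Markov shifts [17].
- Lemma C1 is a known type of estimate, obtained by the Padé method of Rhin and Toffin [18]. We prove it for completeness.

## VIII. Discussion and future work

Our circuits return all their workspace to the blank state after each run, as in [1]. This matters for Theorem 2(b), since a device that processes many inputs together can spread the gap over all of them. Also, our constructions treat $f$ as fixed, and their size can be exponential in the length of its input.

Theorem 3 has a consequence for imperfect gates. Suppose the priors are fixed, $r\ge2$, and every gate has residual EP at least $\zeta$. A circuit of $N$ gates that erases a $\theta$-bit then has $\sigma\ge\max\{N\zeta,\epsilon_N(\theta)\}$. For almost every $\theta$, this is at least $\zeta^{\,1-1/(2r-1)+o(1)}$ as $\zeta\to0$, whatever $N$ is. At rank 2 the bound is $\zeta^{2/3+o(1)}$, so the best circuit improves more slowly than its gates do.

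Three questions remain open. The first is whether the linear lower bound on EP in Theorem 1 extends to SR circuits of larger out-degree. The second is to estimate the constant $c$ in that theorem, which we obtain by compactness. The third is to locate the best exponent at rank $r\ge3$, which we have placed between $r-2$ and $2(r-1)$.

## Appendix A: Proof of Theorem 1

### Preliminaries

We use the theorem of Evertse, Schlickewei and Schmidt [7, Theorem 1.1] in the following form.

*If $\Gamma$ is a group of positive reals of finite rank $R$, then $z_1+\dots+z_j=1$ has at most $\exp[(6j)^{3j}(jR+1)]$ solutions in $\Gamma^j$.*

Their nondegeneracy condition holds automatically, since positive numbers have no vanishing subsums.

The positive numbers that have a positive integer power in $G$ form a group of rank $r$. Taking $j=2$ shows that only finitely many $\theta$ are exceptional. From now on, fix a non-exceptional $\theta$.

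Let $k\ge2$ bound all $|\mathcal X_\gamma|$ and $|\mathcal Y_\gamma|$, and let $\Delta\ge2$ bound the fan-in. Call a distribution **$\Gamma$-valued** if its nonzero probabilities lie in $\Gamma$. By the theorem above, there is an integer $B\ge1$, depending only on $k$ and $r$, with the following property. If $\Gamma$ has rank at most $r+k+2$, then the $\Gamma$-valued distributions on at most $k$ states have at most $B$ different sets of nonzero probabilities.

### Proofs

**Lemma A1.** *Let $\Gamma\supseteq G$ have finite rank. There is a $c(\Gamma)>0$ such that every tree of library gates with independent $\Gamma$-valued inputs satisfies one of the following.*

*(i) Some gate has mismatch cost at least $c(\Gamma)$.*

*(ii) Every wire is $\Gamma$-valued. Moreover, at every gate and on every run of positive probability, the marginal probability of the output value equals the weight times the product of the marginal probabilities of the input values.*

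*Proof.* There are finitely many pairs $(\gamma,\nu)$ with $\nu$ a $\Gamma$-valued distribution on $\mathcal X_\gamma$. Let $c(\Gamma)$ be the least positive value of $m_\gamma(\nu)$ among them, or 1 if there is none.

By the chain rule, $m_\gamma(\nu)$ is the average divergence between the posteriors of $x$ given $y$ under $\nu$ and under $q_\gamma$. If it vanishes, these posteriors agree, so

$$
[\pi_\gamma\nu](y)=w_\gamma(x,y)\,\nu(x)\quad\text{whenever }\nu(x)\pi_\gamma(y|x)>0 .
$$

Now go through the gates in order. The wires entering a gate are independent, so if each is $\Gamma$-valued, so is their joint distribution. Either the gate costs at least $c(\Gamma)$, or the displayed identity holds and its output is $\Gamma$-valued. ∎

For a wire $v$, let $n(v)$ be the number of circuit inputs in the subtree that produces $v$. A **ladder** is a sequence of wires $v_0,\dots,v_B$, each upstream of the next, with $n(v_0)<\dots<n(v_B)$. Its gates are those in the subtree of $v_B$ but not in the subtree of $v_0$.

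**Lemma A2.** *There is a $c_0>0$ such that, in every SR circuit of out-degree 1 over the library on independent $\theta$-bits, the gates of any ladder have total mismatch cost at least $c_0$.*

*Proof.* Suppose that a sequence of ladders has costs tending to zero. Passing to a subsequence, the wires $v_0$ have a common alphabet and their distributions $\mu_j$ converge to some $\mu$. Let $\Gamma$ be generated by $G$, $\theta$, $1-\theta$ and the nonzero values of $\mu$. Its rank is at most $r+k+2$.

The gates of the $j$th ladder form a tree whose independent inputs are $v_0$ and some $\theta$-bits. Run this tree with $\mu$ in place of $\mu_j$.

Suppose alternative (ii) of Lemma A1 holds. Then two wires $v_a,v_{a'}$ with $a<a'$ have the same set $P$ of nonzero probabilities. Put $d=n(v_{a'})-n(v_a)\ge1$. Start from any possible value of $v_a$, set the $d$ intervening inputs to 1, and follow any possible run to $v_{a'}$. By (ii), for each $z\in P$ there is a $z'\in P$ with $z'\in z\theta^dG$.

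Multiplication by $\theta^d$ therefore maps a finite nonempty set of cosets of $G$ into itself. Hence a positive power of $\theta$ lies in $G$. Setting the inputs to 0 gives the same conclusion for $1-\theta$. This contradicts the choice of $\theta$.

So some gate costs at least $c(\Gamma)$ when $\mu$ is used. Restoring $\mu_j$ changes the input distribution of that gate by at most $\Vert\mu_j-\mu\Vert_1$ in $\ell_1$ norm. The finitely many functions $m_\gamma$ are uniformly continuous, because the priors have full support. For large $j$ the gate therefore costs at least $c(\Gamma)/2$, a contradiction. ∎

*Proof of Theorem 1.* Put $T=\Delta^B$. The circuit is a forest with one tree for each output. Consider a tree with $n'$ inputs.

**Case 1: $n'\ge T$.** Call a wire $v$ heavy if $n(v)\ge T$. The parents of a wire are the inputs of the gate that produces it. Let $\ell$ be the number of heavy wires with no heavy parent. We find ladders with disjoint sets of gates in two ways.

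First, start at one of these $\ell$ wires and walk upstream, always to a parent with the largest $n(\cdot)$. The count falls from at least $\Delta^B$ to 1, by a factor of at most $\Delta$ at each step. It therefore falls at least $B$ times, which gives a ladder. These $\ell$ ladders lie in disjoint subtrees.

Second, the heavy wires form a tree with $\ell$ leaves. Cut the edges into each wire that has two or more heavy parents. This leaves fewer than $2\ell$ paths. Call a heavy wire an entry point if it has a parent $u$ with $0<n(u)<T$. Every input joins the heavy tree at an entry point, and fewer than $\Delta T$ inputs join at each. So there are at least $n'/(\Delta T)$ entry points.

Along each path, group consecutive entry points into disjoint blocks of $B+1$. Each block is a ladder. Its gates produce wires on its own stretch of the path or in the non-heavy subtrees attached to that stretch, so these ladders are disjoint. There are at least $n'/[\Delta T(B+1)]-2\ell$ of them.

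One of the two families has at least $n'/[3\Delta T(B+1)]$ members. By Lemma A2, each member costs at least $c_0$.

**Case 2: $1\le n'<T$ and the output is constant.** Apply Lemma A1 with $\Gamma_0$ generated by $G$, $\theta$ and $1-\theta$. On the all-ones and all-zeros inputs, alternative (ii) would give $\theta^{n'},(1-\theta)^{n'}\in G$. So the tree costs at least $c(\Gamma_0)\ge c(\Gamma_0)\,n'/T$.

The remaining trees contain at most $Tb$ inputs in total. Summing over the trees proves the theorem. ∎

## Appendix B: Proof of Theorem 2

We use Bennett's construction [19]. Suppose an injection on a set of bit strings and its inverse both have Boolean circuits of size $L$, counting input and output wires. Then $O(L)$ NOT, CNOT and Toffoli gates replace the argument by its image and leave all other wires blank. This has weight 1.

The control bits of randomizers and erasers will always be functions of data that those gates leave unchanged. They are computed beforehand and uncomputed afterwards.

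**Lemma B1.** *Suppose a dice library contains fair dice with $d_1=2,d_2,\dots,d_k$ faces, and let $N\ge2$. Let $h$ be as in Theorem 2. Suppose that $\alpha_x\le h(x)<\beta_x$, where each $\alpha_x$ and $\beta_x$ has the form $\prod_id_i^{a_i}$ with integers $|a_i|\le N$. Let $\lambda_x$ be the affine function that agrees with $\ln$ at $\alpha_x$ and $\beta_x$. Then some circuit of $O(N\log^3N)$ gates computes $f$ with*

$$
\mathcal Q\le\sum_xp(x)\big[-\lambda_x(h(x))+2^{-N}\ln(\beta_x/\alpha_x)\big].
$$

*The implied constant depends only on the library and $f$.*

*Proof.* Put $t_x=\lfloor2^N(h(x)-\alpha_x)/(\beta_x-\alpha_x)\rfloor$. For integers $0\le u<2^N$, let $g(x,u)=\beta_x$ if $u<t_x$, and $g(x,u)=\alpha_x$ otherwise. Then $\sum_ug(x,u)\le2^Nh(x)$. With $M=\prod_id_i^N$, we have $Mg(x,u)=\prod_id_i^{e_i}$ for integers $0\le e_i\le2N$. The circuit has four stages.

1. Toss $N$ coins to obtain $u$.
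2. For each $i$, roll $e_i$ dice with $d_i$ faces, using a bank of $2N$ controlled randomizers. The outcomes are the mixed-radix digits of an integer $0\le v<Mg(x,u)$.
3. Reversibly replace $(x,u,v)$ by $(f(x),z)$, where $z$ is the lexicographic rank of the triple among those with the same value of $f$. There are at most $2^NM$ such triples, because $h$ sums to 1 on each preimage. So $z$ can be written as $N$ bits followed by $N$ digits in each base $d_i$.
4. Erase all digits of $z$.

The weight of a run is $W=2^{-N}\cdot[Mg(x,u)]^{-1}\cdot2^NM=1/g(x,u)$. Hence

$$
\mathbb E[\ln W\,|\,x]=-\ln\alpha_x-2^{-N}t_x\ln(\beta_x/\alpha_x),
$$

which gives the bound on $\mathcal Q$.

To count gates, note that stage 3 has at most $2|\mathcal X|$ cases, determined by $x$ and by whether $u<t_x$. The case can be recognized by comparisons, from either the argument or the image. In each case, the map and its inverse need a bounded number of additions, radix conversions, and multiplications and divisions by fixed $O(N)$-bit integers. With fast multiplication and divide-and-conquer radix conversion, these take $O(N\log^3N)$ Boolean gates [20, Ch. 1]. The other stages take $O(N)$ gates. ∎

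*Proof of Theorem 2(b).* Given a circuit that computes $f$, put $h(x)=\mathbb E[W^{-1}|x]$. By (3), $h$ sums to at most 1 on each preimage. Since $W$ is a power of 2 and $\lambda$ is concave,

$$
\mathbb E[\ln W\,|\,x]=-\mathbb E[\lambda(W^{-1})\,|\,x]\ge-\lambda(h(x)).
$$

As $\lambda$ is increasing, (2) gives the lower bound in (5). The minimum there exists because $-\lambda(t)\to\infty$ as $t\to0$.

For the upper bound, apply Lemma B1 to a minimizer $h$, with $\alpha_x$ and $\beta_x$ consecutive powers of 2, and let $N\to\infty$.

Next, for every admissible $h$,

$$
-\sum_xp(x)\lambda(h(x))\ \ge\ -\sum_xp(x)\ln h(x)\ \ge\ -\sum_xp(x)\ln\hat p(x).
$$

Both are equalities exactly when $h=\hat p$ and all its values are powers of 2.

Taking $h=\hat p$ bounds the excess by $\max_t[\ln t-\lambda(t)]=\kappa$, a maximum attained at $t=2^j/\ln2$. For erasure of a uniform distribution on $L$ states, concavity shows that $h\equiv1/L$ is optimal. The excess is then $\ln(1/L)-\lambda(1/L)$, which tends to $\kappa$ for $L=\lfloor2^j\ln2\rfloor$ as $j\to\infty$. ∎

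*Proof of Theorem 2(a).* Let $\rho$ be a die with a face probability that is not an integer power of 2. Then some $\log_2\rho(u)$ is irrational. Otherwise all of them would be multiples of $1/j$ for some $j$. Since $1,2^{1/j},\dots,2^{(j-1)/j}$ are linearly independent over $\mathbb Q$, and the $\rho(u)$ are positive with sum 1, all of them would then be integers.

*An auxiliary distribution.* Toss $L$ coins to obtain an integer $0\le J<2^L$, and then roll $\rho$ exactly $J$ times. Let $z$ be the whole record and $\mu$ its distribution. Creating $z$ has weight $\mu(z)$. Any possible record $z'$ can be erased, dice first and coins last, with weight $1/\mu(z')$.

For an integer $l\ne0$, the $l$th Fourier coefficient of the random variable $\log_2\mu(z)\bmod1$ is

$$
2^{-L}\sum_{J<2^L}\phi_l^{\,J},\qquad\phi_l:=\sum_u\rho(u)\,e^{2\pi il\log_2\rho(u)} .
$$

Here $|\phi_l|\le1$ and $\phi_l\ne1$, so the coefficient tends to zero as $L\to\infty$. By Weyl's criterion the variable becomes uniform on the circle, and the convergence is uniform over arcs.

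Fix an integer $s\ge2$. Choose $L$ so that every half-open arc of length $1/s$ has probability between $2^{-1/(2s)}/s$ and $2^{1/(2s)}/s$. Now fix $y$, and draw $x$ from $\hat p$ on $f^{-1}(y)$, independently of $z$. The same bounds hold for $\log_2[\hat p(x)\mu(z)]\bmod1$, whose distribution is a mixture of rotations of the previous one.

*A matching.* Take a large integer $K$. A **source cell** is a triple $(x,z,u)$ with $f(x)=y$, where $u$ is a bit string. Its mass is $a=\hat p(x)\mu(z)2^{-|u|}$, and the length $|u|$ is determined from $(x,z)$ by requiring $-\log_2a\in[K,K+1)$.

A **target cell** is a pair $(z',v)$, where $v$ is a bit string. Its mass is $a'=\mu(z')2^{-|v|}$, and $|v|$ is determined from $z'$ by requiring $-\log_2a'\in[K+2/s,\,K+1+2/s)$.

Let $0\le j<s$. The source cells with $-\log_2a-K\in[j/s,(j+1)/s)$ have total mass at most $2^{1/(2s)}/s$. So there are at most $2^{K+(j+3/2)/s}/s$ of them. The target cells with $-\log_2a'-K\in[(j+2)/s,(j+3)/s)$ have total mass at least $2^{-1/(2s)}/s$. So there are at least $2^{K+(j+3/2)/s}/s$ of them. Hence, for each $y$, there is an injection from source cells to target cells with $a/a'\le2^{3/s}$.

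*The circuit.* Create $z$, and toss $|u|$ coins to obtain $u$. Use the injections to replace $(x,z,u)$ reversibly by $(f(x),z',v)$. Erase $v$ and then $z'$. The weight of the run is

$$
W=\frac{\mu(z)2^{-|u|}}{a'}=\frac{a}{a'\,\hat p(x)} .
$$

Therefore $\sigma=\mathbb E\ln(a/a')\le(3\ln2)/s$, and $s$ was arbitrary. ∎

## Appendix C: Proofs for Section VI

*Proof of Theorem 3.* Fix $a>0$, and let $\theta\in[a,1)$ and $\epsilon\le a/8$. Implied constants may depend on $a$ and the library. Suppose $\epsilon_N(\theta)<\epsilon$, and take a circuit that witnesses this.

The event that $X=1$ and $Y$ is blank has probability at least $a/2$. By (4), some run in this event has $(\ln Z)^2\le6\epsilon/a$. Since $|\ln p'(\text{blank})|\le2\epsilon$, that run satisfies

$$
|\ln W+\ln\theta|=O(\sqrt\epsilon). \tag{6}
$$

The group $G$ is finitely generated and torsion-free, so it has a basis $g_1,\dots,g_r$. A product of at most $N$ weights has exponents $O(N)$ in this basis. Logically reversible gates contribute nothing to it.

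By (6), $\ln W$ lies in a fixed bounded interval. Once the exponents of $g_2,\dots,g_r$ are chosen, this leaves $O(1)$ choices for the exponent of $g_1$. So $\ln\theta$ is within $O(\sqrt\epsilon)$ of one of $O(N^{r-1})$ points, and

$$
\mathrm{Leb}\{\theta\in[a,1):\epsilon_N(\theta)<\epsilon\}=O(N^{r-1}\sqrt\epsilon).
$$

Take $N=2^{j+1}$ and $\epsilon=2^{-2j(r-1)}(j\ln2)^{-3}$ for large $j$. The measures are $O(j^{-3/2})$, which is summable. By the Borel–Cantelli lemma, almost every $\theta\ge a$ lies in only finitely many of these sets. Since $\epsilon_N$ is non-increasing in $N$, the claimed bound follows for $2^j\le N<2^{j+1}$ and all large $j$. Now let $a\to0$.

In the algebraic case, $\ln W+\ln\theta$ is a nonzero linear form in the logarithms of fixed algebraic numbers, with integer coefficients of absolute value at most $N$. Baker's theorem [8, Theorem 3.1] states that such a form has absolute value at least $N^{-C'}$ for $N\ge2$, with $C'$ independent of the coefficients. Combine this with (6), taking $a=\theta$. ∎

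*Proof of Theorem 4.* (a) Take $h=\hat p$. Let $\ln\alpha_x\le\ln\hat p(x)<\ln\beta_x$ be consecutive points of $A_N$. Their exponents, including that of $d_1$, are at most $N'=CN$ in absolute value, for a suitable integer $C$. Since $\delta_N\ge(\ln2)(2N+1)^{1-k}$, we may also assume $2^{-N'}\le\delta_N/8$.

Hoeffding's lemma gives $\ln\mathbb Ee^U-\mathbb EU\le\delta^2/8$ for a variable $U$ confined to an interval of length $\delta$. Apply it to the variable $U\in\{\ln\alpha_x,\ln\beta_x\}$ with $\mathbb Ee^U=\hat p(x)$. This gives $\ln\hat p(x)-\lambda_x(\hat p(x))\le\delta_N^2/8$. Lemma B1 with parameter $N'$ now yields $\sigma\le\delta_N^2/4$.

(b) By periodicity, we can choose $\theta\in[1/4,1/2]$ so that $\ln\theta$ is the midpoint of a longest gap of $A_N$. Every run has $-\ln W\in A_N$, so $|\ln Z|\ge\delta_N/2$ whenever $X=1$. Since $\delta_N\le\ln2$, (4) gives $\sigma\ge\theta\,\delta_N^2/12\ge\delta_N^2/48$. ∎

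**Lemma C1.** *Let $s\ge2$ and $\eta>0$. For every sufficiently large integer $m$ there is a $c>0$ such that every nonzero $b\in\mathbb Z^s$ satisfies*

$$
|\Lambda(b)|\ge c\,\Vert b\Vert_\infty^{-s-\eta},\qquad\Lambda(b):=\sum_{i=1}^sb_i\ln(1+i/m).
$$

*Proof.* Assume $m\ge s$. Put $H=\Vert b\Vert_\infty$ and $B(t)=\sum_{i>t}b_i$. Then $\Lambda(b)=\int_0^sB(t)\,dt/(m+t)$, and $H/2\le\max|B|\le sH$.

Choose $V(t)=\pm\prod_{i\in E}(t-i)$, with $E\subseteq\{1,\dots,s-1\}$, so that $BV\ge0$ on $[0,s]$. Let $U(t)=\prod_{i=0}^s(t-i)$. For even $n\ge2$, the polynomial $F=(U^nV)^{(n)}/n!$ has integer coefficients and degree less than $s(n+1)$.

Below, $C$ is a sufficiently large constant depending only on $s$. The absolute values of the coefficients of $F$ sum to at most $C^n$, so $|F(-m)|\le C^nm^{s(n+1)}$. Integrating by parts $n$ times on each unit interval gives

$$
I:=\int_0^s\frac{B(t)F(t)}{m+t}\,dt=\int_0^s\frac{B(t)V(t)U(t)^n}{(m+t)^{n+1}}\,dt .
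$$

The last integrand is non-negative. Hence

$$
HC^{-n}m^{-n-1}\le I\le HC^nm^{-n-1},
$$

where the lower bound comes from the middle third of a unit interval on which $|B|\ge H/2$.

The number

$$
R:=I-F(-m)\Lambda(b)=\sum_ib_i\int_0^i\frac{F(t)-F(-m)}{t+m}\,dt
$$

is rational, with denominator dividing $\mathrm{lcm}(1,\dots,s(n+1))\le C^n$.

Suppose $m>C^2$, and take the least even $n\ge2$ with $(m/C^2)^n\ge2H$. Then $I\le C^{-n}/2$, so either $R=0$ or $|R|\ge2I$. In both cases $|F(-m)\Lambda(b)|\ge I$. By the minimality of $n$, we have $H\ge c_1(m/C^2)^n$. It follows that

$$
|\Lambda(b)|\ge c_2(C^4m^s)^{-n}\ge c_3H^{-\omega},\qquad\omega=\frac{\ln(C^4m^s)}{\ln(m/C^2)},
$$

where the $c_i>0$ depend only on $m$ and $s$. Finally, $\omega\to s$ as $m\to\infty$. ∎

*Proof of Corollary 5.* (a) Theorem 3 shows that the limit superior is at most 2.

For the converse, there are infinitely many coprime pairs $(a,N)$ with $|\log_23-a/N|<N^{-2}$. For such $N$, every multiple of $1/N$ modulo 1 is within $1/N$ of some $j\log_23$ with $0\le j<N$. Thus $\delta_N\le(3\ln2)/N$. Theorem 4(a) then gives EP $O(N^{-2})$ with $O(N\log^3N)$ gates.

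(b) Put $s=r-1$ and fix a small $\eta'>0$. Choose a power of two $m$ for which Lemma C1 holds with exponent $s+\eta'$. Use fair dice with $2,m+1,\dots,m+s$ faces. The weight group has rank at most $r$, and $\Lambda(b)\in A_N$ whenever $b\in\mathbb Z^s$ and $\Vert b\Vert_\infty\le N$.

For $T\ge1$, the symmetric convex body

$$
\mathcal K=\{b\in\mathbb R^s:\Vert b\Vert_\infty\le1,\ |\Lambda(b)|\le1/T\}
$$

has volume $\Omega(1/T)$. Let $\tau_1\le\dots\le\tau_s$ be its successive minima. Lemma C1 gives $c\,\tau_1^{-s-\eta'}\le\tau_1/T$, so $\tau_1=\Omega(T^{1/(s+1+\eta')})$. Minkowski's second theorem gives $\tau_1^{s-1}\tau_s=O(T)$. Hence

$$
\tau_s=O(T^\beta),\qquad\beta=\frac{2+\eta'}{s+1+\eta'} .
$$

The body $\tau_s\mathcal K$ contains $s$ linearly independent integer vectors. Rounding coordinates in that basis shows that every point of $\mathbb R^s$ differs from an integer point by an element of $s\tau_s\mathcal K$.

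Apply this to the point $(t/\ln(1+1/m),0,\dots,0)$, for any $t\in[0,\ln2]$. We obtain $b\in\mathbb Z^s$ with $\Vert b\Vert_\infty=O(T^\beta)$ and $|\Lambda(b)-t|=O(T^{\beta-1})$. Taking $T$ to be a small constant multiple of $N^{1/\beta}$ yields

$$
\delta_N=O\big(N^{-(s-1)/(2+\eta')}\big).
$$

Theorem 4(a) now gives the claim, once $\eta'$ is small enough. ∎
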